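# Looped Transformers as Broadcast Computers

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Giannou, Rajput, Sohn, Lee, Lee and Papailiopoulos that a shallow looped transformer can run general programs, a calculator, iterative linear algebra and backpropagation. Our construction has no scratchpad: all columns of the input execute the current instruction together. They communicate through an identity that holds exactly for ordinary softmax attention, so reading, writing and branching need no error analysis. `SUBLEQ` takes three layers and one head, and the whole theorem takes ten layers.

## 1 Introduction

A transformer that receives its own output as input can behave like a stored-program computer. Giannou et al. (2023) established this for two instructions. The first is `SUBLEQ`, which subtracts and branches. The second is `FLEQ`, which replaces the subtraction by a call to one of several smaller transformers. Their numerical and learning algorithms are `FLEQ` programs.

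In their design, a few columns form a scratchpad, and attention moves data in and out of it by matching binary addresses. Softmax never puts all its weight on one column, so every transfer is slightly wrong. The proof therefore involves a temperature bound, an error-correcting layer and an analysis of accumulated transfer errors. Moving matrices also requires binary pointer arithmetic.

**Our Contributions:** We remove these ingredients, keeping the same architecture and executing one instruction per loop. The proof rests on three observations.

1. *Every column can be the processor.* If just one column holds a nonzero value, uniform attention broadcasts that value exactly. Each column then decides locally whether the instruction concerns it.
2. *Softmax can copy exactly.* Since $2^z=1+z$ for $z\in\{0,1\}$, a head can return the sum of all values plus the one value we want. The sum can then be subtracted.
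3. *Softmax ignores repetition.* A function designed for a short sequence runs unchanged on a long sequence tiled with copies of its input.

**Theorem 1 (Informal).** *Ten looped transformer layers suffice to emulate a general-purpose computer (Sec. 5), a calculator (Sec. 7), matrix inversion and power iteration (Sec. 8), and SGD on linear models and two-layer neural networks (Sec. 9).*

Table 1 lists the formal statements that make up the theorem.

| | Giannou et al. | This paper | Statement |
|---|---|---|---|
| `SUBLEQ`, scalar encoding | | $3,\ 1,\ O(1)$ | Lemma 3 |
| `SUBLEQ`, binary encoding | $9,\ 2,\ O(\log n+N)$ | $4,\ 1,\ O(\log n+N)$ | Lemma 3 |
| `FLEQ` | $L+9,\ \sum h_\mu,\ O(Md+\log n)$ | $L+7,\ \max h_\mu,\ O(Md)$ | Theorem 2 |
| Calculator | $12,\ H,\ O(\log n)$ | $10,\ H,\ O(1)$ | Theorem 3 |
| Inversion, power iteration | $13,\ 1,\ O(d)$ | $10,\ 1,\ O(d)$ | Lemmas 7, 8 |
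| SGD | $13,\ 1,\ O(\log\mathcal D+d)$ | $10,\ 1,\ O(d)$ | Lemma 9 |

*Table 1: Layers, heads and dimension. Here $n$ is the sequence length, $N$ the word length, $d$ the operand size and $\mathcal D$ the number of data points. The $M$ function blocks have at most $L$ layers, and block $\mu$ has $h_\mu$ heads.*

## 2 Prior Work

The model, the two instruction sets and the choice of applications come from Giannou et al. (2023). We also reuse three of their ideas: switching a ReLU off with a large constant, multiplying by linearizing the softmax, and reading a sigmoid off an attention weight. We prove each in the form we need.

Several papers revisit the integer computer. The closest is Turkcan (2026), who fits 22 opcodes into eight layers while keeping the scratchpad, sharp attention and error correction. Back de Luca and Fountoulakis (2024) obtain constant width for a variant of `SUBLEQ`, using hardmax and heads that access a graph. Liang et al. (2024) run `SUBLEQ` in a 23-layer ReLU network as wide as the whole machine state. We know of no other proof of the `FLEQ` theorem.

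Summing with uniform attention is standard; see Weiss et al. (2021). Selecting a position with softmax is usually done by approximating hard attention, as studied by Yang et al. (2024). The invariance of attention under repetition is also known; see, for example, Mis et al. (2026). Our use of a head as a neuron follows Huben and Morris (2023). What we add is an exact computer assembled from these facts and the copying identity.

## 3 Preliminaries

**The architecture.** A layer sends $X\in\mathbb R^{r\times n}$ to $X''$, where

$$X'=X+\sum_{h=1}^H V^hX\,\operatorname{softmax}\big((K^hX)^\top Q^hX\big),$$
$$X''=X'+W_2\operatorname{ReLU}(W_1X'+b_1\mathbf 1^\top)+b_2\mathbf 1^\top .$$

Softmax acts on each column, and any temperature is absorbed into $K^h$. We call $r$ the *dimension*. The feedforward sublayers that we build have $O(r)$ hidden units. One *loop* applies a fixed stack of layers to $X$.

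**Registers.** A register is a named group of rows. Columns and vector entries are numbered from $0$, and $[P]\in\{0,1\}$ is the truth value of $P$. Every column contains the constant $1$, so keys, queries and values may be any affine functions of a column.

**The input.** Column $i$ holds its index $i$, a memory cell $x_i$, an instruction $I_i$ (zero if it has none), and a copy of the program counter $\mathrm{pc}$. Every intermediate quantity has its own temporary register, which is zero between loops. A program halts at an instruction that changes nothing and jumps to itself.

**Conventions.** As in Giannou et al., arithmetic is over the reals, addresses are valid, and memory entries stay within a given bound $G$. The weights of our computers depend on $n$ and $G$ but not on the program. Shorter inputs are padded to length $n$.

## 4 Building Exact Transformer Blocks

### 4.1 `gate`: Conditional Assignment

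**Lemma 1 (`gate`).** *On a bounded set of columns, one feedforward sublayer can add to each row any fixed sum of terms $[j\ge0]\,v$. Here $j$ and $v$ are affine functions of the column, and $j$ takes integer values on the set.*

*Proof.* Choose $C$ with $|v|\le C$. Then

$$[j\ge 0]\,v=\operatorname{ReLU}\big(C(2j+1)+v\big)-\operatorname{ReLU}\big(C(2j+1)\big),$$

because both arguments are nonnegative if $j\ge0$ and both are nonpositive if $j\le-1$. ∎

Equality and interval tests are differences of two threshold tests. A product of $k$ bits is the test that their sum is at least $k$. Taking $j=0$ lets us clear or overwrite a register.

The boundedness hypothesis will always hold. Our inputs form a bounded set, and each sublayer is continuous on the whole space, so the constants $C$ can be chosen one layer after another.

### 4.2 `sum` / `copy`: Communication between Columns

**Lemma 2.** *Let $k_i,q_i,v_i$ be affine functions of column $i$, with $k_i^\top q_j\in\{0,1\}$ for all $i,j$. Say that $i$ matches $j$ if $k_i^\top q_j=1$. For each fixed $\kappa\ge0$ there is a head whose output, in every column $j$ with exactly $\kappa$ matches, is*

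$$\sum_i v_i+\sum_{i\text{ matches }j}v_i .$$

*Proof.* Use keys $(\ln2)k_i$, queries $q_j$ and values $(n+\kappa)v_i$. The exponentiated scores are $1+k_i^\top q_j$, and their sum over $i$ is $n+\kappa$. ∎

We use the lemma in two ways.

- **`sum`.** With $k=q=0$ and $\kappa=0$, every column receives $\sum_i v_i$.
- **`copy`.** After a `sum` of the same values, subtracting that total leaves $\sum_{i\text{ matches }j}v_i$. The subtraction is affine, so the gate in the same layer can use the result.

In a `copy` we take $\kappa=1$ unless stated otherwise, and we ignore what arrives in columns with a different number of matches. Thus a layer with one head can perform an optional `sum` or `copy`, followed by a `gate`.

## 5 Emulating One-instruction Computers

### 5.1 `SUBLEQ` in Three Layers

The instruction `SUBLEQ`$(a,b,c)$ replaces $x_b$ by $x_b-x_a$. It then jumps to $c$ if the new value is at most zero, and otherwise moves to the next instruction. It is universal (Mavaddat and Parhami, 1988). Appendix C checks this for programs kept separate from data, as they are here.

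**Lemma 3.** *A transformer with 3 layers, one head and constant dimension executes one `SUBLEQ` instruction per loop, exactly, on runs whose integers fit in $N$ bits. If integers and addresses are stored in binary, then 4 layers, one head and dimension $O(\log n+N)$ suffice.*

*Proof.* Each step is one layer, and its assignments take place in every column $i$.

**Step 1 - Select the instruction.** Set $u\leftarrow[i=\mathrm{pc}]\,I_i$.

**Step 2 - Select the operands.** A `sum` of $u$ gives every column $(a,b,c)$. Set $v\leftarrow[i=b]\,x_i-[i=a]\,x_i$.

**Step 3 - Write and branch.** A `sum` of $v$ gives every column the integer $y=x_b-x_a$. Set

$$x_i\leftarrow x_i+[i=b](y-x_i),\qquad \mathrm{pc}\leftarrow \mathrm{pc}+1+[y\le0](c-\mathrm{pc}-1),$$

and clear the temporary registers in the same gate.

The output is the input matrix of the next machine state. Appendix A.1 gives the extra layer for binary storage. ∎

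### 5.2 `FLEQ`: Calling Arbitrary Function Blocks

Fix $d\ge1$ and $s\ge3d$. Memory cells are now vectors in $\mathbb R^d$.

**Definition 1.** A *function block* is a transformer $\mathcal T$ of dimension $r\ge d$, together with a fixed matrix $Z\in\mathbb R^{r\times s}$ of positional encodings. Its first $d$ rows are its *data rows*. Given $A,B\in\mathbb R^{d\times d}$, add $[A\ \ B\ \ 0]$ to the data rows of $Z$ and apply $\mathcal T$. The data rows of the *output columns* $2d,\dots,3d-1$ then define $f(A,B)$.

Given blocks computing $f_1,\dots,f_M$, the instruction `FLEQ`$(a,b,c,m,\mathrm{flag},p,d_h,d_w)$ performs

$$\mathrm{mem}[c]\leftarrow f_m(\mathrm{mem}[a],\mathrm{mem}[b]);\qquad\text{if }\mathrm{mem}[\mathrm{flag}]\le0\text{, jump to }p .$$

Here $d_h,d_w\le d$, and $\mathrm{mem}[a]$ is the window formed by the first $d_h$ entries of $x_a,\dots,x_{a+d_w-1}$. Operands are padded with zeros, and the result is cropped to its window. The flag is the top entry of $x_{\mathrm{flag}}$ after the write, and it is assumed to be an integer. An instruction whose flag cell holds $1$ never jumps.

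**Theorem 2.** *Take any $M$ function blocks, each with at most $L$ layers, at most $H\ge1$ heads and dimension $O(d)$. A transformer with $L+7$ layers, $H$ heads and dimension $O(Md)$ executes one `FLEQ` instruction per loop, exactly.*

Exactness refers to the functions $f_\mu$ that the blocks actually compute: the computer adds no error of its own.

**Running a block inside a longer sequence.** A block expects $s$ columns, while attention sees all $n$. We pad $n$ to a multiple of $s$ and fill the sequence with copies of the block's input.

**Lemma 4.** *There is a transformer with $L$ layers and $H$ heads, acting on registers $R_1,\dots,R_M$, with the following property. If $R_\mu=0$ for all $\mu\ne m$, then these registers stay zero, and for every input $Y$ of block $m$,*

$$R_m=\begin{bmatrix}Y&\cdots&Y\\ \mathbf 1^\top&\cdots&\mathbf 1^\top\end{bmatrix}\quad\text{becomes}\quad\begin{bmatrix}\mathcal T_m(Y)&\cdots&\mathcal T_m(Y)\\ \mathbf 1^\top&\cdots&\mathbf 1^\top\end{bmatrix}.$$

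*Proof.* Pad each block to $L$ layers and $H$ heads with zero weights. Turn its biases into weights on the last row of its register. Then combine corresponding weight matrices of the $M$ blocks block-diagonally.

A zero register has zero values and zero activations, so it stays zero. It also contributes zero to every attention score. Hence $R_m$ evolves under block $m$ alone.

Repeating the columns $n/s$ times multiplies the numerator and denominator of each attention average by $n/s$. Feedforward sublayers act on each column separately. So every layer commutes with repetition. ∎

*Proof of Theorem 2.* The positional encoding of column $i$ now also includes $\ell=i\bmod s$ and, for each block $\mu$, the $\ell$-th column $z_\mu$ of its matrix $Z$. The index $t$ ranges over $0,\dots,d-1$.

**Step 1 - Select the instruction (one layer).** Set $u\leftarrow[i=\mathrm{pc}]\,I_i$.

**Step 2 - Decode (one layer).** A `sum` of $(u,x)$ gives every column the current instruction and $\sum_i x_i$. The gate computes keys and queries for reading,

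$$k_t=[i=a+t],\quad k_{d+t}=[i=b+t],\quad q_t=[\ell=t],\quad q_{d+t}=[\ell=d+t],$$

and for writing,

$$k'_t=[i=2d+t],\qquad q'_t=[i=c+t].$$

Subscripts in these formulas denote entries within column $i$. The same gate computes the bits

$$\mathrm{on}_\mu=[m=\mu],\qquad \mathrm{row}_t=[t<d_h],$$
$$\mathrm{in}=[\ell<d_w]+[d\le\ell<d+d_w],\qquad \mathrm{out}=[c\le i<c+d_w].$$

**Step 3 - Load the operands (one layer).** Apply `copy` to $x$ with keys $k$ and queries $q$, and call the result $y$. For $t<d_w$, a column with $\ell=t$ has the single match $a+t$, and a column with $\ell=d+t$ has the single match $b+t$. So $y$ is the correct operand column wherever $\mathrm{in}=1$.

The gate sets $R_\mu\leftarrow\mathrm{on}_\mu\cdot(z_\mu,1)$ and adds $\mathrm{on}_\mu\cdot\mathrm{in}\cdot\mathrm{row}_t\cdot y_t$ to its $t$-th data row. Now $R_m$ holds $n/s$ copies of the input of block $m$ above a row of ones, and every other $R_\mu$ is zero.

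**Step 4 - Run the block ($L$ layers).** Apply Lemma 4. Let $o\in\mathbb R^d$ be the sum over $\mu$ of the data rows of $R_\mu$. In column $2d+t$, it equals column $t$ of $f_m(\mathrm{mem}[a],\mathrm{mem}[b])$.

**Step 5 - Store the result (two layers).** Apply `sum` to $o$. Then apply `copy` to $o$ with keys $k'$ and queries $q'$, and call the result $y'$. Column $c+t$ has the single match $2d+t$. The write is therefore completed by

$$x_{i,t}\leftarrow x_{i,t}+\mathrm{out}\cdot\mathrm{row}_t\cdot(y'_t-x_{i,t}).$$

**Step 6 - Branch (two layers).** Set $v\leftarrow[i=\mathrm{flag}]\,x_{i,0}$. In the last layer, a `sum` of $v$ gives every column the flag $\varphi$. Set

$$\mathrm{pc}\leftarrow\mathrm{pc}+1+[\varphi\le0](p-\mathrm{pc}-1)$$

and clear all temporary registers, including the $R_\mu$.

We have used $L+7$ layers and $O(Md)$ rows, and the output is the input matrix of the next machine state. ∎

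## 6 Functions for the Instruction Set

Four kinds of blocks cover all the applications. Write $\sigma(z)=1/(1+e^{-z})$.

**Lemma 5.** *Fix $G,\eta>0$. On operands with entries bounded by $G$, each of the following is computed by a block with at most 3 layers and dimension $O(d)$.*

- *(a) $\alpha A+\beta B$, for fixed reals $\alpha,\beta$: exactly, with one head.*
- *(b) $A^\top B$: within $\eta$ in each entry, with one head.*
- *(c) $\operatorname{diag}\sigma(z)$, where $z$ is the first column of $A$: exactly, with one head.*
- *(d) A fixed function $c_0+\sum_{h=1}^Hc_h\operatorname{ReLU}(x-\theta_h)$ of a scalar operand $x$: within $\eta$, with $H$ heads.*

The proof is in Appendix A.2. Transposition needs no block of its own, since it is (b) with $B=I$. Two calls of (b) then give $AB$.

By Theorem 2, any fixed collection of these blocks fits in one transformer with $3+7=10$ layers. That transformer also runs `SUBLEQ`$(a,b,c)$, in the form `FLEQ`$(b,a,b,\mathrm{sub},b,c,1,1)$. To finish Theorem 1, it remains to choose the blocks and write the programs.

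## 7 A Calculator

**Theorem 3.** *Let $H\ge2$ and $G,R,\eta>0$. A transformer with 10 layers, $H$ heads and constant dimension performs any one of these operations per loop, on numbers bounded by $G$:*

- *addition, subtraction and percentage, exactly;*
- *multiplication, within $\eta$;*
- *$1/x$ for $|x|\ge1/\sqrt H$, within $3/\sqrt H+\eta$;*
- *$\sqrt x$ for $0\le x\le R$, within $2\sqrt R/H^2+\eta$.*

*Proof.* Apply Theorem 2 with $d=1$. Lemma 5(a,b) gives the first two items. A piecewise linear interpolant with at most $H$ knots, constant beyond the extreme knots, has the form in Lemma 5(d). So we only need to choose knots.

For $1/x$, let $k=\lfloor H/2\rfloor$ and use the points where $1/x=\pm j\sqrt H/k$, for $j=1,\dots,k$. The function is monotone and varies by at most $\sqrt H/k\le3/\sqrt H$ between adjacent knots of the same sign, and also beyond the extreme knots. This bounds the error.

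For $\sqrt x$, let $k=H-1$ and use the knots $R(j/k)^4$, for $j=0,\dots,k$. At a point $w^2$ between adjacent knots $u^2$ and $v^2$, the error is

$$\frac{(w-u)(v-w)}{u+v}\le\frac{(v-u)^2}{4(u+v)}=\frac{\sqrt R}{4k^2}\cdot\frac{(2j+1)^2}{2j^2+2j+1}\le\frac{\sqrt R}{2k^2}\le\frac{2\sqrt R}{H^2}.\qquad∎$$

**Remark 1.** Taking $R=O(H^2)$ and $\eta\le1/H$ gives the errors $O(1/\sqrt H)$ and $O(1/H)$ stated by Giannou et al. Their staircase approximation of the square root gives only $O(\sqrt R/H)$, which is why we interpolate. The graded knots are classical (de Boor, 1978).

## 8 Linear Algebra

A *matrix program* is built from sums, differences, products, transposes and $\operatorname{diag}\sigma(\cdot)$, together with loops of fixed length. Its variables are $d\times d$ matrices. Vectors and scalars are padded with zeros, and constants are stored in memory.

**Lemma 6.** *Fix a matrix program, a bounded set of inputs and $\epsilon>0$. A transformer with 10 layers, one head and dimension $O(d)$ runs the program on these inputs with error at most $\epsilon$, using $O(1)$ instructions per operation.*

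This is the only place where errors accumulate. The proof is in Appendix B.

**Matrix Inversion.**

**Lemma 7.** *Let $A,X_0\in\mathbb R^{d\times d}$, $T\ge1$ and $\epsilon>0$. A transformer of the size in Lemma 6 computes, within $\epsilon$, the Newton iterate $X_T$ defined by $X_{k+1}=X_k(2I-AX_k)$.*

*Proof.* The iteration is a matrix program. ∎

Each step squares $I-AX_k$. So for invertible $A$, the iterates converge to $A^{-1}$ from $X_0=\gamma A^\top$ whenever $0<\gamma\le\|A\|_2^{-2}$.

**Power Iteration.**

**Lemma 8.** *Let $b_0=\mathbf 1$ and $b_{k+1}=Ab_k$, and suppose $b_T\ne0$. For every $\epsilon>0$, a transformer of the size in Lemma 6 computes $b_T/\|b_T\|$ within $\epsilon$.*

*Proof.* Start with $b=\mathbf 1$ and any $0<x\le1/\|b_T\|$, for instance $x=d^{-1/2}\|A\|_2^{-T}$.

> **Algorithm 1: Power iteration**
> 1. Repeat $T$ times: $b\leftarrow Ab$.
> 2. $\rho\leftarrow b^\top b$.
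> 3. Repeat $T'$ times: $x\leftarrow x(3-\rho x^2)/2$.
> 4. Output $bx$.

The quantity $e=1-\rho x^2$ starts at some $e_0\in[0,1)$. Line 3 replaces $x$ by $x(1+e/2)>0$, and it replaces $e$ by $e^2(3+e)/4\in[0,e^2]$. The distance from the output to $b_T/\|b_T\|$ is therefore

$$1-\sqrt{1-e}\le e\le e_0^{2^{T'}}.$$

Choose $T'$ to make this at most $\epsilon/2$, and apply Lemma 6 with error $\epsilon/2$. ∎

## 9 Emulating Learning Algorithms

**Lemma 9.** *Fix $T$, $\epsilon>0$ and $\mathcal D$ data points in $\mathbb R^d\times\mathbb R$. A transformer of the size in Lemma 6 performs $T$ epochs of SGD on the squared loss, within $\epsilon$, for a linear model or a two-layer sigmoid network. The data, the initial weights and the step size $\gamma$ are part of the input.*

*Proof.* For a linear model, the step on a point $(x,y)$ is $w\leftarrow w-x\,\gamma(w^\top x-y)$.

For the network $v^\top\sigma(Wx+b)+\beta$, suppose first that there are at most $d$ hidden units. Let $\mathbf 1$ be their indicator vector. By the chain rule and $\sigma'=\sigma-\sigma^2$, the step is as follows.

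> **Algorithm 2: One step of backpropagation**
> 1. $\Sigma\leftarrow\operatorname{diag}\sigma(Wx+b)$ and $a\leftarrow\Sigma\mathbf 1$.
> 2. $e\leftarrow\gamma(v^\top a+\beta-y)$.
> 3. $g\leftarrow(\Sigma-\Sigma^2)\,v\,e$.
> 4. $W\leftarrow W-gx^\top,\quad b\leftarrow b-g,\quad v\leftarrow v-ae,\quad\beta\leftarrow\beta-e$.

For a wider network, split the hidden units into groups of at most $d$. Treat the groups separately, adding their contributions $v^\top a$ in line 2 and updating $\beta$ once.

Write the step once for each data point, and place these steps in a loop of length $T$. This is a matrix program, so Lemma 6 applies. ∎

**Remark 2.** With $O(d)$ hidden units, each SGD step takes $O(1)$ loops. The program then has $O(\mathcal D)$ instructions and never modifies itself.

This completes the proof of Theorem 1.

## 10 Conclusion and Open Problems

When every column executes the program, a looped transformer computer needs one ReLU identity, one softmax identity and the invariance of attention under repetition. Approximation enters only inside the blocks for products, reciprocals and square roots.

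Our exactness statements concern real arithmetic, and our weights use the sequence length. It would be interesting to find an equally short construction that tolerates rounding, or one whose weights serve all lengths at once.

## A Deferred Proofs

### A.1 Binary Storage

An integer is an affine function of its bits, whether it is unsigned or in two's complement, and whether the bits are $0/1$ or $\pm1$. So all our tests remain available, and selections and broadcasts can be done bit by bit. The only new task is to produce the bits of $x_b-x_a$ and of $\mathrm{pc}+1=\mathrm{pc}-(-1)$.

For strings $u,v$ of $0/1$ bits, the borrow into position $k$ is

$$\beta_k=\Big[\sum_{j<k}2^j(v_j-u_j)\ge1\Big].$$

We have $(u-v)\bmod2^k=\sum_{j<k}2^j(u_j-v_j)+2^k\beta_k$. Subtracting this identity from the one for $k+1$ shows that bit $k$ of $u-v$ is

$$u_k-v_k-\beta_k+2\beta_{k+1}.$$

One gate computes all these bits. Turkcan (2026) also subtracts in one layer by thresholding partial differences.

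Now modify the proof of Lemma 3. Step 2 selects the bits of $x_a$ and $x_b$ into separate registers. Step 3 broadcasts them and computes the bits of $y$ and $\mathrm{pc}+1$. A fourth layer makes the two assignments bit by bit and clears the temporary registers. ∎

In the same way, Theorem 2 holds with binary addresses and $O(\log n)$ more rows. No extra layer is needed there, since Step 1 can compute the bits of $\mathrm{pc}+1$.

### A.2 Proof of Lemma 5

Define the $d\times s$ matrices

$$E_1=[I\ \ 0\ \ 0\ \ 0],\qquad E_2=[0\ \ I\ \ 0\ \ 0],\qquad E_3=[0\ \ 0\ \ I\ \ 0],$$

where the last group has $s-3d$ columns. Below its data rows, $Z$ contains these matrices, a row of ones and the column index $j$. Its other rows are zero. The data rows thus start as $F=AE_1+BE_2$. They vanish in the output columns, so it suffices to add the answer there.

**(a) Linear combinations.** A gate forms $\alpha AE_1+\beta BE_2$ by testing $j<d$. Apply `sum` to it, and then `copy` with keys $E_1+E_2$, queries $E_3$ and $\kappa=2$. The matches of column $2d+t$ are $t$ and $d+t$, so it receives column $t$ of $\alpha A+\beta B$. The last gate adds this to the data rows.

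**(b) Products.** For bounded $z\in\mathbb R^s$ with mean $\bar z$, Taylor's theorem gives

$$s\cdot\operatorname{softmax}(\delta z)=(1-\delta\bar z)\mathbf 1+\delta z+O(\delta^2).$$

Suppose $U\mathbf 1=0$. Then a head whose values, keys and queries are the columns of $(s/\delta)U$, $\delta K$ and $Q$ outputs $UK^\top Q+O(\delta)$, uniformly for bounded $K$ and $Q$. We use two such heads, in consecutive layers. The first writes

$$Y=(E_2-E_3)F^\top F+O(\delta)=B^\top F+O(\delta)$$

into a temporary register. The second adds

$$(E_1-E_3)Y^\top E_3+O(\delta)=A^\top BE_3+O(\delta)$$

to the data rows. Take $\delta$ small enough.

**(c) Sigmoids.** A gate forms a key equal to $z+\ln(s-1)\mathbf 1$ in column $0$ and to zero elsewhere. The next head uses this key, queries $E_3$ and values $[j=0]$. Column $2d+t$ receives

$$\frac{(s-1)e^{z_t}}{(s-1)e^{z_t}+(s-1)}=\sigma(z_t).$$

For each $t$, a gate adds $[j=2d+t]$ times the received number to data row $t$.

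**(d) Piecewise linear functions.** Put $u=x-\theta_h$. For each $h$, a gate forms the register $[j=0]\,u$. In the next layer, head $h$ uses $\lambda$ times this register as its key, $c_h$ times it as its value, and the query $1$. Every column receives $c_h\,ue^{\lambda u}/(e^{\lambda u}+s-1)$. For either sign of $u$,

$$\left|\frac{ue^{\lambda u}}{e^{\lambda u}+s-1}-\operatorname{ReLU}(u)\right|\le s|u|e^{-\lambda|u|}\le\frac s\lambda .$$

Let all heads write to the top data row, add $c_0$ as a bias, and take $\lambda>s\sum_{h\ge1}|c_h|/\eta$. ∎

## B Error Analysis

*Proof of Lemma 6.* Apply Theorem 2 to the blocks for $A+B$, $A-B$, $A^\top B$ and $\operatorname{diag}\sigma$. A loop of length $T$ uses a counter that starts at $1-T$. After each pass we add $1$ to it and jump back if it is at most zero. Addition is exact, so the transformer follows the same list of $\tau$ instructions as the ideal program.

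Choose $G$ so that $G-1$ bounds every memory entry of the ideal runs. On memories bounded by $G$, each ideal instruction is $\Lambda$-Lipschitz in the maximum norm, for some $\Lambda\ge1$. Let $e_t$ be the error after $t$ instructions, so that $e_0=0$.

As long as $e_t\le1$, the actual memory is bounded by $G$. Theorem 2 and Lemma 5 then give $e_{t+1}\le\Lambda e_t+\eta$. Take

$$\eta=\frac{\min(1,\epsilon/d)}{\tau\Lambda^\tau}.$$

By induction, $e_t\le t\Lambda^t\eta\le\min(1,\epsilon/d)$ for all $t\le\tau$. Every variable is therefore correct to within $\epsilon$ in Frobenius norm. ∎

## C Universality of `SUBLEQ`

A counter machine has finitely many nonnegative counters and two instructions. One increments a counter. The other jumps to $p$ if a counter is zero and decrements it otherwise. Such machines compute every partial recursive function (Minsky, 1967).

As in Giannou et al., reserve cells $c_{-1},c_0,c_1$ holding $-1,0,1$. Incrementing counter $a$ is `SUBLEQ`$(c_{-1},a,\text{next})$. The other instruction is `SUBLEQ`$(c_0,a,p')$ followed by `SUBLEQ`$(c_1,a,\text{next})$, where $p'$ is the address of the translation of instruction $p$. Hence the transformer of Lemma 3 reproduces every halting computation once $n$ and $N$ are large enough. ∎
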